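# Minimax HiPPO: Online Memory with the Accuracy of Offline Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent memory must summarize a growing history in $N$ numbers without rereading it. HiPPO does this by tracking the best polynomial approximation of the past. We ask how much worst-case accuracy any online memory must lose against the best offline compression to $N$ numbers. For inputs with a square-integrable $k$th derivative, the answer is none. For each of the three main HiPPO measures and every $N\ge k$, a linear ODE with $N$ states attains the offline optimum exactly, at every time. Its eigenvalues are the zeros of a transform of a single eigenfunction, and for a sliding window with $k=1$ they are values of the Lambert $W$ function. For the scaled measure, the optimal memory is unique, even among time-varying linear recurrences. It has the triangular form of HiPPO-LegS with a different diagonal, and its worst-case error is asymptotically smaller by the factor $(\pi/2)^k$. With $k$ chosen suitably, it stores band-limited signals at the Nyquist rate.

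## 1 Introduction

Recurrent models process a sequence through a state of fixed size, and whatever the state drops is gone for good. Gu, Dao, Ermon, Rudra and Ré [13] made this a problem in approximation theory. A measure $\mu^{(t)}$ says which parts of the past matter at time $t$, and the state holds the coefficients of the best polynomial approximation under that measure. The resulting HiPPO matrices became the starting point of deep state space models.

The optimality in HiPPO is relative to the polynomials, which are chosen in advance. Offline, they are not the best choice. Kolmogorov [17] showed that $N$ cosines approximate every $f$ on $[0,t]$ to within $\frac{t}{\pi N}\|f'\|$, whereas polynomials achieve only about $\frac{t}{2N}\|f'\|$. But the cosine coefficients on a longer interval cannot be computed from those on a shorter one and the new input. Online versions of Fourier and other bases therefore involve a further approximation [3, 15]. We would like to know (i) whether some loss is the price of working online, (ii) which recurrence is best, and (iii) whether it keeps the practical advantages of HiPPO-LegS.

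Our starting point is that an optimal compression is far from unique. A linear encoder is optimal exactly when a certain indefinite quadratic form is nonnegative on the histories that it discards. When the measure fades, the passage of time can only increase this form. What is safe to discard now is then safe to discard later. This mechanism underlies the Adamyan–Arov–Krein theory of Hankel operators [1, 24], and we adapt it to memory.

(i) There is no price. We prove this in discrete time for broad families of measures (Section 2.2).

(ii) In continuous time we identify the optimal state matrices for translated measures (Section 2.3) and for the scaled measure (Section 3). In the scaled case, exactly one $N$-dimensional space of functions is optimal for Kolmogorov's problem on all intervals $[0,t]$ at once. It is spanned by powers of $x$, in general with complex exponents.

(iii) The resulting memory is an exact orthogonal projection, is timescale-equivariant, and has $O(N)$ updates and the gradient decay of LegS. Its error constant is asymptotic to $(t/\pi N)^k$. The bound in [13] is $O(t^kN^{-k+1/2})$, and the true constant of LegS is asymptotic to $(t/2N)^k$. No real spectrum can close this gap.

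## 2 The Minimax Framework

Section 2.1 defines the offline benchmark, and Section 2.2 shows that recurrences can meet it. Section 2.3 finds the optimal time-invariant memories, and Section 2.4 treats the case of one state. Appendix A discusses related work.

### 2.1 Problem Setup

Fix integers $1\le k\le N$. At a given time, the histories form a space $X$ with two quadratic forms. One is the squared error norm $\|f\|_\mu^2$. The other is the *energy* $\mathcal E(f)=\int|f^{(k)}|^2$, taken over the whole past.

**Offline compression.** An *encoder* is a continuous map $C:X\to\mathbb R^N$, and a *decoder* is any map $D$ from $\mathbb R^N$ to functions. Neither has to be linear. Put

$$\operatorname{err}(C)=\inf_D\ \sup_{\mathcal E(f)\le1}\|f-D(Cf)\|_\mu,\qquad d_N=\inf_C\operatorname{err}(C).$$

**Definition 1.** A recurrence with $N$ real states is *minimax* if, at every time, the map from history to state has error $d_N$.

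**The critical mode.** In the continuous settings below, the eigenproblem

$$\mathcal E(\psi,v)=\lambda\langle\psi,v\rangle_\mu\quad\text{for all }v\in X\tag{1}$$

has eigenvalues $0=\lambda_0=\dots=\lambda_{k-1}<\lambda_k<\lambda_{k+1}<\cdots$ and real eigenfunctions $\psi_j$. The benchmark is the Kolmogorov width $d_N=\lambda_N^{-1/2}$ (Appendix B). We call $\psi_N$ the *critical mode*. It is the first eigenfunction that the usual offline method discards.

### 2.2 General Measures

In discrete time the history at step $n$ is $f\in\mathbb R^n$. Its energy is the sum of its squared $k$th differences, and $\|f\|^2_{\mu_n}=\sum_{i\le n}\mu_n(i)f_i^2$. Write $d_N(n)$ for the benchmark. Call the weights *fading* if $0\le\mu_{n+1}(i)\le\mu_n(i)$ for all $i\le n$. They need not be normalized, since rescaling $\mu_n$ does not affect Definition 1.

**Theorem 1.** *For any fading weights there are a recurrence $c_{n+1}=A_nc_n+B_nf_{n+1}$ in $\mathbb R^N$ and linear decoders whose error at step $n$ is at most $\max_{m\le n}d_N(m)$. The recurrence is minimax if $\mu_n(i)=w(i)$ for any $w\ge0$, or if $\mu_n(i)=w(n-i)$ for any nonincreasing $w\ge0$.*

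The proof is in Appendix C.1. Some hypothesis is necessary. If $\mu_n$ is a point mass at $n-N$, then $d_N(n)=0$, but a recurrence with zero error would have to hold the $N+1$ values $f_{n-N},\dots,f_n$.

Theorem 1 gives unstructured matrices that change at every step. The next results give closed forms.

### 2.3 Translated Measures: HiPPO-MinT

Let $\mu^{(t)}$ have density $w(t-x)$. Call $w$ *admissible* if it is nonnegative, nonincreasing, not almost everywhere zero, and at most $Me^{-\delta s}$ for some $M,\delta>0$. The sliding window of LegT and the exponential weight of LagT are admissible. We write the history as $y(s)=f(t-s)$, $s\ge0$, and its Laplace transform as $\hat y$.

**Theorem 2.** *Let $w$ be admissible. Then $\hat\psi_N$ has exactly $N$ zeros $z_0,\dots,z_{N-1}$ in $\operatorname{Re}z>0$, counted with multiplicity. A stable $N$-state memory*

$$\tfrac{d}{dt}c=-Ac+Bf$$

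*is minimax if and only if $(A,B)$ is controllable and the eigenvalues of $A$ are $z_0,\dots,z_{N-1}$. The optimal error is attained by a linear decoder.*

The zeros are symmetric under conjugation, so $A$ and $B$ can be taken real. The decoder sees only $c(t)$. It needs neither the current input nor its derivatives.

**Corollary 3.** *Let $k=1$.*

*(a) For the window $[t-\theta,t]$, the optimal eigenvalues are $z/\theta$, where $z$ runs over the solutions with $\operatorname{Re}z>0$ of*

$$z+2\log z=2\log(\pi N)+i\pi m,\qquad m=-(N-1),\,-(N-3),\,\dots,\,N-1.\tag{2}$$

*There is one solution for each $m$. The reconstruction $g^{(t)}$ satisfies*

$$\|f-g^{(t)}\|_{L^2(t-\theta,t)}\le\frac{\theta}{\pi N}\|f'\|_{L^2(-\infty,t)}.$$

*(b) For $w(s)=e^{-s}$, the optimal error is $2/j_{1,N}\sim2/(\pi N)$, where $j_{1,N}$ is the $N$th positive zero of the Bessel function $J_1$. The error of HiPPO-LagT is at least a constant times $N^{-1/2}$, for every decoder.*

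The solutions of (2) have the form $2W(\pm i^{N+1}\pi N/2)$ for branches $W$ of the Lambert function. Their imaginary parts lie within $\pi$ of the grid $\pi m$, which resembles the S4D-Lin initialization [14]. Their real parts are $2\log(\pi N/|z|)$, so the slow modes are damped the most.

### 2.4 Low Order Memory: The Best Gate

For $N=k=1$, Corollary 3(a) gives the exponential moving average

$$\tfrac{d}{dt}c=\tfrac z\theta(f-c),\qquad z=2W(\pi/2)\approx1.49.$$

At this rate, and at no other, a single leaky state has the same worst-case error as the exact mean of the window.

## 3 HiPPO-MinS: The Optimal Scaled Memory

Now let $\mu^{(t)}$ be uniform on $[0,t]$. After rescaling to $[0,1]$, problem (1) reads $(-1)^k\psi^{(2k)}=\lambda\psi$, with $\psi^{(k)},\dots,\psi^{(2k-1)}$ vanishing at both ends. For $k=1$ we have $\psi_N(x)=\cos\pi Nx$ and $\lambda_N=(\pi N)^2$. Write $\tilde f(a)=\int_0^1x^{a-1}f(x)\,dx$ for the Mellin transform.

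**Theorem 4.** *The function $\tilde\psi_N$ has exactly $N$ zeros $a_0,\dots,a_{N-1}$ in $\operatorname{Re}a>\frac12$, counted with multiplicity. They are $1,\dots,k$ and $N-k$ points with $\operatorname{Re}a>k+\frac12$. Define* **HiPPO-MinS** *by*

$$\frac{d}{dt}c=-\frac1tAc+\frac1tBf,\qquad
A_{nm}=\begin{cases}B_nB_m&n>m\\ a_n&n=m\\ 0&n<m\end{cases},\qquad
B_n=(2\operatorname{Re}a_n-1)^{1/2},\tag{3}$$

*with the solution $c(t)=\int_0^1x^{A-I}Bf(tx)\,dx$. Then $c(t)$ lists the orthonormal coefficients of the $L^2(\mu^{(t)})$-projection $g^{(t)}$ of $f$ onto*

$$V=\operatorname{span}\{x^{a_0-1},\dots,x^{a_{N-1}-1}\},$$

*where repeated exponents contribute powers of $\log x$. The memory is minimax: for all $t>0$,*

$$\|f-g^{(t)}\|_{L^2(0,t)}\le t^k\lambda_N^{-1/2}\,\|f^{(k)}\|_{L^2(0,t)}.$$

A fixed unitary change of coordinates makes (3) real, so there are $N$ real states. Substituting $a_n=n+1$ in (3) gives the LegS matrix. Thus LegS is the member $k=N$ of this family. For $k=1$, LegS is minimax only when $N\le2$, because $\tilde\psi_N(3)=2(-1)^N/(\pi N)^2\ne0$.

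Theorem 4 is proved in Appendix D.3, and the properties below in Appendix E.

**Uniqueness and timescale equivariance.** The formula for $c(t)$ shows that MinS commutes with dilations of time, as LegS does. In [13] this was a design goal. Here it is forced by optimality. By variation of constants, a linear memory with arbitrary time-varying matrices has the form

$$c(t)=\Phi(t)\int_0^t\beta(x)f(x)\,dx,\qquad\Phi(t)\text{ invertible}.\tag{4}$$

**Proposition 5.** *A memory (4) with $\beta\in L^2(0,T)^N$ is minimax on $(0,T]$ if and only if the components of $\beta$ form a basis of $V$.*

**Approximation error bounds.** The order $k$ need not match the smoothness of the input.

**Proposition 6.** *For $1\le j\le k$, MinS of order $k$ satisfies*

$$\|f-g^{(t)}\|_{L^2(0,t)}\le\Big(\frac{t}{\pi(N-k+1)}\Big)^j\|f^{(j)}\|_{L^2(0,t)}.$$

*Suppose also that $f$ is a centered stationary process of variance $\sigma^2$ with spectrum in $[-\Omega,\Omega]$. If $\eta>0$, $N\ge(1+2\eta)\Omega t/\pi$ and $k=\lceil\eta\Omega t/\pi\rceil$, then*

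$$\mathbb E\|f-g^{(t)}\|^2_{\mu^{(t)}}\le\sigma^2(1+\eta)^{-2k}.$$

With $k=\lceil\sqrt N\rceil$, one sequence of memories is therefore asymptotically optimal for every fixed smoothness $j$. The count $\Omega t/\pi$ is the Nyquist rate of two numbers per wavelength. Polynomials need $\pi$ numbers per wavelength [12].

**Complex eigenvalues are necessary.** Choosing better real decay rates cannot recover the loss.

**Proposition 7.** *Fix $k$ and let $N\to\infty$. The ratio of the error of LegS to $d_N$ tends to $(\pi/2)^k$. For any memories $\frac{d}{dt}c=-\frac1tAc+\frac1tBf$ in which $A$ has positive real eigenvalues, the ratio is at least $(\pi/e)^k-o(1)$.*

**Efficiency and gradient flow.** The remaining guarantees of LegS carry over.

**Proposition 8.** *A generalized bilinear step for (3) costs $O(N)$ operations. For fixed $N$ and $t_0$, we have $\|\partial c(t_1)/\partial f(t_0)\|=\Theta(1/t_1)$ as $t_1\to\infty$.*

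## 4 A Worked Example

We ran no experiments, but the bounds can be evaluated on the reconstruction task of [13, Section 4.3]. The input is white noise band-limited to 1 Hz, sampled $10^6$ times at step $\Delta t=10^{-4}$, and $N=256$. Thus $t=100$ and $\Omega=2\pi$. The Nyquist count is 200 and the polynomial count is about 314, so the state size falls between the two.

For a flat spectrum, $\mathbb E|f^{(k)}|^2=\sigma^2\Omega^{2k}/(2k+1)$. Proposition 6 with $j=k=30$ bounds the mean squared error of MinS by

$$\tfrac{1}{61}\left(\tfrac{200}{227}\right)^{60}\sigma^2<8.3\times10^{-6}\,\sigma^2.$$

Zero-order hold computes the exact projection of the sampled step function. That function is within $\Omega\Delta t\,\sigma$ of $f$ in root mean square. In exact arithmetic, the discretized memory therefore has mean squared error below $1.3\times10^{-5}\sigma^2$.

The reported errors are 0.02 for LegS and 0.25 for an LSTM that fails at the task. If the latter is taken as the signal power, the LegS figure is $0.08\,\sigma^2$.

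## 5 Conclusion

Under the HiPPO measures, a linear recurrence can remember smooth inputs exactly as well as any offline method, in the worst case. The best state matrix is determined by the zeros of one function. Our arguments use the quadratic structure of both error and energy, and for translated measures the energy includes the whole past. We leave open the uniform norm, the sharp constant for real spectra, and whether these matrices are good initializations for trained models.

## A Related Work

### A.1 Widths and Müntz Spaces

The classical optimal subspaces for Kolmogorov's problem consist of eigenfunctions [17] or splines [10, 18]; see [21]. Yang and Zhang [26] prove that uniform splines are asymptotically optimal for the full Sobolev norm. These results concern one fixed interval. Müntz–Jackson theorems [19] estimate approximation by given powers of $x$ up to constant factors, using Blaschke products, and our lower bounds use the same device. The orthonormal basis behind (3) is the Müntz–Legendre basis [5]. We know of no earlier result that Müntz spaces attain the widths exactly for all $N$.

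### A.2 Memory in State Space Models

The LMU [25], HiPPO [13] and their extensions [3, 15] fix a basis and then derive its dynamics. Park et al. [20] prove that the LegS equation is well posed. Zhou, Gao and Li [27] determine the state size needed to realize prescribed history coefficients exactly. Other work optimizes eigenvalues for a target kernel or delay [7, 11], or separates real from complex parameterizations for such targets [22]. We optimize over all encoders of the history.

### A.3 Directly Related Methods

Our method comes from Hankel operator theory. Adamyan, Arov and Krein [1] showed that the best rank-$N$ approximation of a Hankel operator can be taken to be Hankel, with poles at the zeros of a Schmidt vector. Ball and Helton [4] recast this in terms of indefinite forms. Treil and Volberg [24] extended it to weighted spaces, and Andersson, Carlsson and Perfekt [2] proved the corresponding zero count. Dewilde and van der Veen [9] gave a time-varying version, of which Theorem 1 is an elementary analogue.

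The case $r=0$ of Lemma C.1 is a continuous-time form of these weighted theorems. The new step in Section 3 is to recognize the dual of Kolmogorov's problem as an instance, with dilation as the shift. Theorem 2 needs more. Appending zeros to a smooth history creates a jump, so the shift does not act on $X$. The case $r=k$ of Lemma C.1 handles this without spending extra states on boundary values.

## B Technical Preliminaries

Real forms are extended to complex functions as Hermitian forms, and $Q(f)=Q(f,f)$. We write $H^r$ for Sobolev spaces and $\mathcal H^2$ for the Hardy space of the right half-plane. The facts in this appendix are classical [8, 21]. We include proofs in the form that we need.

### B.1 Encoders and Quadratic Forms

In all our settings, $X$ is a Hilbert space and $\mathcal E(f)=\|Lf\|^2$, where $L$ is bounded with closed range and finite-dimensional kernel. Let $Q_\epsilon=\epsilon^2\mathcal E-\|\cdot\|_\mu^2$.

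**Lemma B.1.** *(a) If $Q_\epsilon$ is negative definite on a subspace of dimension $N+1$, then $d_N>\epsilon$.*

*(b) A linear encoder $C$ has $\operatorname{err}(C)\le\epsilon$ if and only if $Q_\epsilon\ge0$ on $\ker C$. A linear decoder then achieves error at most $\epsilon$.*

*Proof.* (a) For some $\epsilon'>\epsilon$, the form $Q_{\epsilon'}$ is also negative definite on the subspace. On its sphere $\|f\|_\mu=\epsilon'$ we have $\mathcal E(f)<1$. The Borsuk–Ulam theorem gives a point of this sphere with $C(f)=C(-f)$. Any decoder errs by at least $\epsilon'$ on one of $\pm f$.

(b) Necessity follows by comparing $\pm f$ for $f\in\ker C$. For sufficiency, note that $L(\ker C)$ is closed, so $\ker C$ has a complement $Y$ that is $\mathcal E$-orthogonal to it. Decode $Cf$ to the element of $Y$ with the same code. The residual $e$ lies in $\ker C$, so $\|e\|_\mu^2\le\epsilon^2\mathcal E(e)\le\epsilon^2\mathcal E(f)$. ∎

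### B.2 The Critical Mode

Let $w$ be admissible. Let $X$ consist of the $y\in H^k_{\rm loc}[0,\infty)$ with $y^{(k)}\in L^2$, with squared norm $\sum_{j<k}|y^{(j)}(0)|^2+\|y^{(k)}\|^2$. Since $|y(s)|\lesssim(1+s)^k\|y\|_X$, the map $X\to L^2(w)$ is compact. The form $\mathcal E+\|\cdot\|_w^2$ defines an equivalent norm, so the spectral theorem applies to (1).

**Lemma B.2.** *Every positive eigenvalue of (1) is simple. Its eigenfunction satisfies $\psi(0)\ne0$, and $\psi^{(k)}$ and $\psi^{(k+1)}$ decay exponentially. Moreover $d_N=\lambda_N^{-1/2}$, and every linear encoder with this error has rank $N$ and annihilates $\psi_N$.*

*Proof.* Let $\psi\ne0$ be a real eigenfunction with $\lambda>0$. Let $\ell\le\infty$ be the right end of the support of $w$. Testing (1) on functions that vanish to order $k$ at $0$ gives

$$\psi^{(k)}(s)=\lambda\int_s^\infty\frac{(\sigma-s)^{k-1}}{(k-1)!}\,w(\sigma)\psi(\sigma)\,d\sigma.$$

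This gives the decay and the equation $(-1)^k\psi^{(2k)}=\lambda w\psi$. It also shows that $\psi^{(k)},\dots,\psi^{(2k-1)}$ vanish at $\ell$. Testing on polynomials of degree less than $k$ shows that they vanish at $0$ too.

Integrating $k$ more times gives

$$\psi(s)=P(s)+(-1)^k\lambda\int_s^\infty\frac{(\sigma-s)^{2k-1}}{(2k-1)!}\,w\psi\,d\sigma$$

for a polynomial $P$. If $P=0$, then $\psi$ is bounded and $\sup_{s\ge S}|\psi|\le\frac12\sup_{s\ge S}|\psi|$ for large $S$. Uniqueness for the ODE would then give $\psi=0$. So $P\ne0$, and $\psi$ has no large zeros. Its zeros cannot accumulate, again by uniqueness. Let $m<\infty$ be their number in $(0,\ell)$.

Suppose that $\psi(0)=0$. By Rolle's theorem, $\psi^{(k)}$ has at least $m+1-k$ zeros in $(0,\ell)$. Each of the next $k-1$ differentiations gains a zero, because of the boundary conditions. Hence $\psi^{(2k-1)}$ vanishes at $0$, at $\ell$, and at $m$ or more points between. So $w\psi$ has integral zero on $m+1$ disjoint open subintervals of $(0,\ell)$, and $\psi$ vanishes in each. This contradiction proves $\psi(0)\ne0$. Simplicity follows, since a two-dimensional eigenspace would contain a nonzero function vanishing at $0$.

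Consequently, $Q=\mathcal E-\lambda_N\|\cdot\|_w^2$ is negative definite on the span of $\psi_0,\dots,\psi_{N-1}$. It satisfies $Q(\psi_N,\cdot)=0$ and is positive definite on the orthogonal complement of $\psi_0,\dots,\psi_N$. Lemma B.1 gives $d_N=\lambda_N^{-1/2}$. On the kernel of an optimal linear encoder we have $Q\ge0$, so this kernel has codimension exactly $N$. It meets the span of $\psi_0,\dots,\psi_N$ nontrivially, and can do so only in multiples of $\psi_N$. ∎

For $w=\mathbb I_{[0,1]}$, the eigenfunctions are those of Section 3, continued as polynomials of degree less than $k$. The conclusions therefore also hold for $X=H^k(0,1)$. In that case reflection gives $\psi_N(1)\ne0$.

## C General Minimax Framework

### C.1 Discrete Time: Proof of Theorem 1

We use the following fact. If a form on a finite-dimensional space has $q$ negative squares, then every nonnegative subspace lies in a nonnegative subspace of codimension $q$. To see this, factor out the radical and write the form as $|x_+|^2-|x_-|^2$. A nonnegative subspace is the graph of a contraction $x_+\mapsto x_-$ defined on a subspace. Extend the contraction by zero on the orthogonal complement.

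Let $\epsilon_n=\max_{m\le n}d_N(m)$. This is finite, because an encoder can store the first $k$ inputs. By Lemma B.1(a), the form $Q_n=\epsilon_n^2\mathcal E_n-\|\cdot\|^2_{\mu_n}$ has at most $N$ negative squares. Appending a zero cannot decrease the energy, and for fading weights it cannot increase the norm. Therefore

$$Q_{n+1}\big((f,0)\big)\ge Q_n(f).$$

Start from $M_0=\{0\}$. If $M_n$ is $Q_n$-nonnegative, then $M_n\times\{0\}$ is $Q_{n+1}$-nonnegative. Enlarge it to a nonnegative subspace $M_{n+1}$ of codimension at most $N$.

Choose linear maps $C_n:\mathbb R^n\to\mathbb R^N$ with kernel $M_n$. The map $f\mapsto C_{n+1}(f,0)$ vanishes on $\ker C_n$, so it equals $A_nC_n$ for some $A_n$. With $B_n=C_{n+1}(0,\dots,0,1)$ we obtain the recurrence, and Lemma B.1(b) bounds its error by $\epsilon_n$.

It remains to show that $d_N(n)$ is nondecreasing for the two listed families. Let $\epsilon<d_N(n)$. By Lemma B.1(b), $Q_\epsilon$ is negative definite on an $(N+1)$-dimensional subspace of $\mathbb R^n$. Extend each sequence in it by one term, chosen so that the new $k$th difference is zero. Append the term if $\mu_n(i)=w(i)$, and prepend it if $\mu_n(i)=w(n-i)$. This linear extension preserves the energy and does not decrease the norm. So $d_N(n+1)>\epsilon$. ∎

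### C.2 Continuous Time: Counting Zeros

In this subsection $H^r=H^r(0,\infty)$ and $(\phi*u)(s)=\int_0^s\phi(s-\sigma)u(\sigma)\,d\sigma$.

**Lemma C.1.** *Let $r,n\ge0$ be integers and let $Q$ be a bounded Hermitian form on $H^r$. Let $u\in H^{r+1}$ decay exponentially, with $u(0)\ne0$. Assume:*

1. *$Q(u,\cdot)=0$.*
2. *$Q$ is negative definite on some subspace of dimension $n$, and nonpositive on no subspace of dimension $n+2$.*
3. *$\operatorname{Re}Q(g',g)\le0$ whenever $g\in H^{r+1}$ and $g(0)=0$.*

*Then $\hat u$ has exactly $n$ zeros in $\operatorname{Re}z>0$, counted with multiplicity. Let $M$ consist of the $g\in H^r$ whose transforms vanish at these zeros to at least the same orders. Then $Q\ge0$ on $M$, and the set*

$$M_0=\{\alpha u+\phi*u:\ \alpha\in\mathbb C,\ \phi\in C_c^\infty[0,\infty)\}$$

*is dense in $M$.*

*Proof.* **Step 1: there are at most $n$ zeros.** Suppose that $v\in H^{r+1}$, $\operatorname{Re}z_0>0$ and $\hat v(z_0)=0$. Then

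$$(e^{z_0\cdot}*v)(s)=-\int_0^\infty e^{-z_0\sigma}v(s+\sigma)\,d\sigma.\tag{5}$$

This function lies in $H^{r+1}$, vanishes at $0$, and has transform $\hat v/(z-z_0)$.

Let $q$ be a polynomial of degree $d$ whose roots, with multiplicity, are among the zeros of $\hat u$ in $\operatorname{Re}z>0$. By repeated use of (5) and partial fractions,

$$Z=\{g:\hat g=\hat u\,p/q,\ \deg p<d\}$$

is a $d$-dimensional subspace of $H^{r+1}$ whose elements vanish at $0$. For $g\in Z$ we have $\widehat{g'}=z\hat g$. Hence $g'\in Gg+\mathbb Cu$, where $G:Z\to Z$ multiplies $p$ by $z$ modulo $q$.

The eigenvalues of $G$ are the roots of $q$, so $g_\tau=e^{-\tau G}g\to0$ as $\tau\to\infty$. By assumptions 1 and 3,

$$\tfrac{d}{d\tau}Q(g_\tau)=-2\operatorname{Re}Q(g_\tau',g_\tau)\ge0.$$

Thus $Q(g)\le0$. So $Q$ is nonpositive on $Z\oplus\mathbb Cu$, which has dimension $d+1$. Assumption 2 gives $d\le n$.

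**Step 2: $Q\ge0$ on $M_0$.** For $\phi\in C_c^\infty[0,\infty)$ and $j\le r+1$,

$$(\phi*u)^{(j)}=\phi^{(j)}*u+\sum_{l<j}\phi^{(l)}(0)\,u^{(j-1-l)}.\tag{6}$$

Put $g_\tau=\phi(\cdot+\tau)*u$. By (6), this is a $C^1$ curve in $H^{r+1}$ with $g_\tau(0)=0$ and $\partial_\tau g_\tau=g_\tau'-\phi(\tau)u$. Hence

$$\tfrac{d}{d\tau}Q(g_\tau)=2\operatorname{Re}Q(g'_\tau,g_\tau)\le0.$$

Since $g_\tau=0$ for large $\tau$, we get $Q(\alpha u+\phi*u)=Q(g_0)\ge0$.

**Step 3: $M_0$ is dense in $M$.** Clearly $M_0\subset M$. The function $\hat u$ is bounded on the right half-plane and analytic across the imaginary axis. Also $z\hat u(z)\to u(0)\ne0$ as $z\to+\infty$. So its inner factor has no singular part, and equals the finite Blaschke product $\Theta$ of its zeros. By the Beurling–Lax theorem [16], $\hat u\,\mathcal H^2$ is dense in $\Theta\mathcal H^2$.

Let $g\in M$. Because $u(0)\ne0$, formula (6) lets us choose $\alpha,\phi(0),\phi'(0),\dots$ in turn so that $\alpha u+\phi*u$ matches the derivatives of $g$ of order less than $r$ at $0$. After subtracting, we may assume that $g\in H_0^r$.

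The map $g\mapsto(z+1)^r\hat g$ is an isomorphism from $H^r_0$ onto $\mathcal H^2$, and it sends $M\cap H_0^r$ onto $\Theta\mathcal H^2$. For $\phi\in C_c^\infty(0,\infty)$ it sends $\phi*u$ to $\hat u\cdot(z+1)^r\hat\phi$. These functions are dense in $\Theta\mathcal H^2$, as required.

By Steps 2 and 3, $Q\ge0$ on $M$. Assumption 2 then forces $\operatorname{codim}M\ge n$, so there are at least $n$ zeros. ∎

## D Derivations of the Minimax Memories

### D.1 Translated Measures: Proof of Theorem 2

Let $Q=\mathcal E-\lambda_N\|\cdot\|_w^2$ on the space $X$ of Appendix B.2.

**Dissipation.** Write $w(s)=\rho((s,\infty))$ almost everywhere, with $\rho$ a finite positive measure. If $y,y'\in X$ and $y(0)=0$, then

$$2\operatorname{Re}Q(y',y)=\int_0^\infty\big(|y^{(k)}|^2\big)'-\lambda_N\int_0^\infty w\,\big(|y|^2\big)'=-|y^{(k)}(0)|^2-\lambda_N\int|y|^2d\rho\le0.\tag{7}$$

**Change of variables.** Let $\mathcal P$ denote the polynomials of degree less than $k$. The map $y\mapsto z^k\hat y$ is an isomorphism from $X$ onto $\mathcal H^2\oplus\mathcal P$. Its two components encode $y^{(k)}$ and the initial values of $y$. Likewise, $g\mapsto(z+1)^k\hat g$ is an isomorphism from $H^k$ onto $\mathcal H^2\oplus\mathcal P$. Hence

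$$\widehat{Jy}=\Big(\frac z{z+1}\Big)^k\hat y$$

defines an isomorphism $J:X\to H^k$. It satisfies $(\partial+1)^kJy=y^{(k)}$ and $(Jy)(0)=y(0)$, and it preserves the zeros of transforms in $\operatorname{Re}z>0$.

Apply Lemma C.1 to the form $Q(J^{-1}\cdot)$, with $r=k$, $n=N$ and $u=J\psi_N$. Lemma B.2 and its proof give the conditions on $u$ and assumptions 1 and 2. If $g\in H^{k+1}$ and $g(0)=0$, then $y=J^{-1}g$ has $y(0)=0$, and comparing transforms gives $y'=J^{-1}g'$. So (7) gives assumption 3.

We conclude that $\hat\psi_N$ has exactly $N$ zeros in $\operatorname{Re}z>0$, and that $Q(y)\ge0$ whenever $\hat y$ vanishes at them, with multiplicity.

**Dynamics.** A stable memory has state

$$Cy=\int_0^\infty e^{-As}By(s)\,ds=\hat y(A)B.$$

Let $q$ be the monic polynomial of least degree with $q(A)B=0$. Then $Cy=0$ exactly when $\hat y$ vanishes at the roots of $q$, with multiplicity.

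If the pair is controllable with the stated eigenvalues, then $q=\prod_j(z-z_j)$, and Lemma B.1(b) shows that the memory is minimax. Conversely, a minimax memory has $\deg q=N$ and $C\psi_N=0$ by Lemma B.2. This forces $q=\prod_j(z-z_j)$. ∎

### D.2 Windows and Exponential Weights: Proof of Corollary 3

(a) Rescale so that $\theta=1$, and put $\omega=\pi N$. Then $\psi_N(s)=\cos(\omega\min(s,1))$, $\lambda_N=\omega^2$, and

$$\hat\psi_N(z)=\frac{z^2+(-1)^N\omega^2e^{-z}}{z(z^2+\omega^2)}.$$

Its zeros with $\operatorname{Re}z>0$ solve $z+2\log z=2\log\omega+i\pi m$ with $m\equiv N+1\pmod2$. Real parts give $|z|<\omega$, and imaginary parts then give $|m|<N+1$. This leaves the $N$ values of $m$ in (2).

The derivative $1+2/z$ has positive real part on the half-plane. So $z+2\log z$ is injective there, and the zeros are simple. Theorem 2 provides $N$ zeros, so each $m$ occurs exactly once.

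(b) The solutions of $-\psi''=\lambda e^{-s}\psi$ with $\psi'\in L^2$ are the multiples of $J_0(2\sqrt\lambda\,e^{-s/2})$. The condition $\psi'(0)=0$ gives $2\sqrt{\lambda_N}=j_{1,N}$.

All eigenvalues of the LagT matrix equal $1$. Fix a nonzero $\chi\in C_c^\infty(0,\infty)$ and define $y$ by

$$\hat y(z)=\Big(\frac{z-1}{z+1}\Big)^N\hat\chi(z-i\sqrt N).$$

The LagT state of $y$ is zero. Plancherel's theorem on $\operatorname{Re}z=0$ gives $\|y'\|=O(\sqrt N)$. At $z=\frac12+i(\sqrt N+\xi)$, the squared modulus of the first factor is at most $1$ and tends to $e^{-2}$. Hence $\int e^{-s}|y|^2\to e^{-2}\int e^{-s}|\chi|^2$. Apply Lemma B.1(b). ∎

### D.3 The Scaled Measure: Proof of Theorem 4

By rescaling we may take $t=1$. Unmarked norms are those of $L^2(0,1)$, and the $\psi_j$ are orthonormal.

**The dual form.** Let $K$ denote $k$-fold integration from $0$. If $h\perp\mathcal P$, then $Kh\in H_0^k(0,1)$. The functions $\psi_j$ with $j\ge k$ form an orthonormal basis of $\mathcal P^\perp$, and $K\psi_j=(-1)^k\lambda_j^{-1}\psi_j^{(k)}$. So on $\mathcal P^\perp$,

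$$Q^*(h):=\|h\|^2-\lambda_N\|Kh\|^2=\sum_{j\ge k}\Big(1-\frac{\lambda_N}{\lambda_j}\Big)|\langle h,\psi_j\rangle|^2.\tag{8}$$

**Change of variables.** The map $h\mapsto e^{-s/2}h(e^{-s})$ is unitary from $L^2(0,1)$ to $L^2(0,\infty)$. The image of $h$ has Laplace transform $\tilde h(z+\frac12)$. Also, $h\perp\mathcal P$ exactly when $\tilde h(1)=\dots=\tilde h(k)=0$. Therefore

$$\widetilde{Ug}\big(z+\tfrac12\big)=\hat g(z)\prod_{j=1}^k\frac{z-j+\frac12}{z+j-\frac12}$$

defines a unitary map $U:L^2(0,\infty)\to\mathcal P^\perp$. Put $Q(g)=Q^*(Ug)$ and $u=U^{-1}\psi_N$.

By partial fractions, $u$ is the sum of $v=e^{-s/2}\psi_N(e^{-s})$ and multiples of the functions (5) with $z_0=j-\frac12$. Thus $u\in H^1$, $u=O(e^{-s/2})$ and $u(0)=\psi_N(1)\ne0$. By (8), assumptions 1 and 2 of Lemma C.1 hold with $r=0$ and $n=N-k$.

**Dissipation.** The map $U$ carries the right shift by $\tau\ge0$ to the isometry $T_\tau h(x)=e^{\tau/2}h(e^\tau x)$, where $h$ is extended by zero. On $\mathcal P^\perp$ we have $KT_\tau=e^{-k\tau}T_\tau K$. So

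$$Q^*(T_\tau h)=\|h\|^2-\lambda_Ne^{-2k\tau}\|Kh\|^2.$$

For $g\in H^1_0$, the derivative of the shift at $\tau=0$ is $-g'$. Differentiating gives

$$\operatorname{Re}Q(g',g)=-k\lambda_N\|KUg\|^2=k\big(Q(g)-\|Ug\|^2\big),\tag{9}$$

which verifies assumption 3.

**Zeros.** By Lemma C.1, $\hat u$ has $N-k$ zeros in $\operatorname{Re}z>0$. So $\tilde\psi_N$ has $N$ zeros in $\operatorname{Re}a>\frac12$, including $1,\dots,k$.

Let $z_0$ be one of the zeros of $\hat u$, and let $g=e^{z_0\cdot}*u$. Then $g'=z_0g+u$, so the left side of (9) equals $(\operatorname{Re}z_0)Q(g)$. The first equality in (9) gives $Q(g)<0$. The second gives $(\operatorname{Re}z_0-k)Q(g)<0$. Hence $\operatorname{Re}z_0>k$.

**Error.** Since $\psi_N$ is real, $V$ is closed under conjugation. The subspace $M$ of Lemma C.1 therefore satisfies $UM=V^\perp$, and the lemma gives

$$\|Kh\|\le\lambda_N^{-1/2}\|h\|\qquad(h\in V^\perp).\tag{10}$$

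For $h=f-g^{(1)}$, integration by parts yields

$$\|h\|^2=\langle f,h\rangle=(-1)^k\langle f^{(k)},Kh\rangle\le\lambda_N^{-1/2}\|f^{(k)}\|\,\|h\|.$$

This matches the benchmark of Lemma B.2. The space $V$ is invariant under dilation, so the same space serves for every $t$.

**Dynamics and reconstruction.** Let $p(x)=x^{A-I}B$ and $A_0=A-\frac12I$. By (3), $A_0+A_0^*=BB^*$. Hence

$$\int_0^1pp^*\,dx=\int_0^\infty e^{-sA_0}(A_0+A_0^*)e^{-sA_0^*}\,ds=I.$$

The components of $p$ lie in $V$, so they form an orthonormal basis of $V$, and so do their conjugates. Thus $g^{(t)}(x)=\sum_nc_n(t)\overline{p_n(x/t)}$. Differentiating $c(t)=t^{-A}\int_0^tx^{A-I}Bf(x)\,dx$ gives the ODE in (3). Passing to a real orthonormal basis of $V$ makes the system real. ∎

## E HiPPO-MinS Theoretical Properties

### E.1 Uniqueness

*Proof of Proposition 5.* Sufficiency is Theorem 4. For necessity, rescale so that $T=1$. The critical mode at time $t$ is $\psi_N(x/t)$. By Lemma B.2, the components of $\beta$ are linearly independent, and

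$$\int_0^t\beta(x)\psi_N(x/t)\,dx=0\qquad(0<t\le1).$$

So each component is orthogonal to every $T_\tau\psi_N$. It is then orthogonal to

$$U(\alpha u+\phi*u)=\alpha\psi_N+\int_0^\infty\phi(\tau)T_\tau\psi_N\,d\tau.$$

By Lemma C.1 these functions are dense in $V^\perp$. Hence the $N$ components lie in $V$. ∎

### E.2 Function Approximation Error

*Proof of Proposition 6.* Take $t=1$. We use the bounds

$$\pi(N-k+1)\le\lambda_N^{1/(2k)}\le\pi N\qquad(N\ge k),\tag{11}$$

due to Bressan, Floater and Sande [6, Theorem 1]. Let $h=f-g^{(1)}$ and $v=Kh$. Extended by zero, $v$ lies in $H^k(\mathbb R)$. Plancherel's theorem, Hölder's inequality and (10) give

$$\|v^{(k-j)}\|\le\|v\|^{j/k}\|v^{(k)}\|^{1-j/k}\le\lambda_N^{-j/(2k)}\|h\|.$$

Since $\|h\|^2=|\langle f^{(j)},v^{(k-j)}\rangle|$, the first claim follows from (11).

For the second claim, take $j=k$. Then use $\mathbb E|f^{(k)}(x)|^2\le\Omega^{2k}\sigma^2$ and $N-k+1\ge(1+\eta)\Omega t/\pi$. ∎

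### E.3 Real Eigenvalues

*Proof of Proposition 7.* Take $t=1$, and let $a_j>0$ now denote the eigenvalues of the given matrix $A$. The state is $\tilde f(A)B$. We construct a history with zero state.

Fix $0<\delta<1$ and a nonzero $\chi\in C_c^\infty(1-\delta,1)$. Put $f_0=x^{-iN}\chi$, and define $f$ by

$$\tilde f=R\tilde f_0,\qquad R(a)=\prod_j\frac{a-a_j}{a+a_j+2k-1}.$$

To see that $f\in H^k(0,1)$, substitute $f(x)=x^{k-1/2}y(-\log x)$. Then $\tilde f(a)=\hat y(a+k-\frac12)$, and $\|f^{(k)}\|$ is the $L^2$ norm of a constant-coefficient differential operator of order $k$ applied to $y$. Multiplication by $R$ multiplies $\hat y$ by a Blaschke product. It therefore preserves $H_0^k(0,\infty)$ and this norm. So

$$\|f^{(k)}\|=\|f_0^{(k)}\|=N^k\big(\|x^{-k}\chi\|+o(1)\big).$$

The state of $f$ is zero, because $R(A)=0$. Plancherel's theorem gives

$$\|f\|^2=\frac1{2\pi}\int\big|R(\tfrac12+i(N+\xi))\big|^2\,\big|\tilde\chi(\tfrac12+i\xi)\big|^2d\xi.$$

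For real $\nu\ne0$,

$$-\log\big|R(\tfrac12+i\nu)\big|^2=\sum_j\int_{a_j-1/2}^{a_j-1/2+2k}\frac{2b}{b^2+\nu^2}\,db\le\frac{2kN}{|\nu|}.\tag{12}$$

By Fatou's lemma, $\liminf\|f\|\ge e^{-k}\|\chi\|$. Applying Lemma B.1(b) and letting $\delta\to0$ gives $\liminf N^k\operatorname{err}\ge e^{-k}$. By (11), $N^kd_N\to\pi^{-k}$, which proves the general bound.

For LegS we have $a_j=j+1$. At $\nu=N+\xi$, the sum in (12) is a Riemann sum with limit $2k\int_0^1\frac{2b}{1+b^2}\,db=2k\log2$. The same argument then gives $\liminf N^k\operatorname{err}\ge2^{-k}$.

For the matching upper bound, we use the classical identity [23]

$$\int_0^1x^k(1-x)^k|f^{(k)}|^2dx=\sum_{n\ge k}\frac{(n+k)!}{(n-k)!}|c_n|^2$$

for the orthonormal Legendre coefficients $c_n$ of $f$. Since $x(1-x)\le\frac14$, it gives $\operatorname{err}^2\le4^{-k}\frac{(N-k)!}{(N+k)!}\sim(2N)^{-2k}$. ∎

### E.4 Speed and Gradient Norms

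*Proof of Proposition 8.* We have $(Ax)_n=a_nx_n+B_n\sum_{m<n}B_mx_m$. As for LegS [13], one running sum computes $(I-\delta A)x$, or solves $(I+\delta A)x=y$, in $O(N)$ operations for any $\delta\ge0$. A generalized bilinear step needs only these two operations.

The gradient is the kernel $t_1^{-1}p(t_0/t_1)$. By Theorem 4, the eigenvalue $1$ of $A$ is simple and all the others have real part greater than $1$. So $p(x)$ has a limit as $x\to0$. The limit is nonzero, because the constant function is a combination of the components of $p$. ∎
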